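\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Minimax estimation of the zeros of a time-varying spectrum}
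\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuous record of length $N$ of a L\'evy-driven locally stationary process. Its kernel is unknown, decays polynomially in the lag and is H\"older smooth of known order $\beta>1$ in rescaled time. We estimate the time and the frequency of a non-degenerate zero of the time-varying spectral density, isolated in a known rectangle at positive frequencies. Although the model is non-parametric, this can be done faster than at the rate $N^{-1/2}$. If the transfer function winds positively around the zero, the minimax rate is $(N\log N)^{-1/2}$. Here we find the exact constant, into which the smoothness enters through the factor $\beta/(\beta-1)$. If it winds negatively, the minimax rate is $N^{-1+1/(2\beta)}$. A single procedure attains both bounds and recovers the winding number, which the spectral density does not determine. The upper bounds hold for any noise with a finite fourth moment. The lower bounds are proved for Brownian noise.
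\end{abstract}

\section{Introduction}\label{sec1}

Inference for locally stationary processes, as introduced by Dahlhaus \cite{D1996}, is organized around the time-varying spectral density $f(t,\lambda)$. It enters the Whittle approximation of the likelihood \cite{D2000} and it is the target of non-parametric estimation \cite{DP2006,NvS1997}. Butucea, Meister and Rohde \cite{BMR} showed that, for smooth $f$ bounded away from zero, the Gaussian experiment is asymptotically equivalent to observing $\log f$ in white noise. Bitter, Stelzer and Str\"oh \cite{BSS} carried the notion over to continuous time. They proved that $f$ is the limit of the Wigner--Ville spectra, and they regard the resulting uniqueness as a step towards a likelihood theory. Limit theorems and localized M-estimators followed in \cite{SS,S}.

The likelihood approximation of \cite{D2000} and the equivalence theorem of \cite{BMR} exclude zeros of $f$. For a stationary model this is a mild restriction, because a small perturbation removes a zero. For a time-varying model it is not. We have $f=|A|^2/(2\pi)$, where the transfer function $A$ maps the time-frequency plane to $\C$, and a non-degenerate zero of such a map survives all $C^1$-small perturbations. A time-varying CARMA process has such a zero whenever a simple moving average root crosses the imaginary axis with non-zero speed. Zeros therefore mark the times at which invertibility can be lost or regained.

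In this paper we determine how accurately such a zero $z_0=(t_0,\lambda_0)$, $\lambda_0>0$, can be located from a continuous record when nothing parametric is known about the process. We assume that the kernel is $\beta$-H\"older in rescaled time for a known $\beta>1$, that it decays polynomially in the lag, and that $z_0$ is the only zero in a given rectangle. The answer depends on the winding number $\iota=\pm1$ of $A$ around $z_0$. For Brownian noise the minimax rate is
\begin{align*}
(N\log N)^{-1/2}\quad\text{if }\iota=+1,\qquad\qquad N^{-1+1/(2\beta)}\quad\text{if }\iota=-1 .
\end{align*}
In the first case we obtain the exact asymptotic risk. The efficient covariance is $\frac{\beta}{\beta-1}J^{-1}/(N\log N)$, where $J$ is the Hessian of $f$ at $z_0$, scaled to have determinant one. In the second case the rate approaches the change point rate $N^{-1}$ as $\beta$ grows, although nothing in the model jumps. The two cases have exactly the same spectral densities. Hence, once zeros are admitted, $f$ does not even determine the rate at which a functional of $f$ can be estimated. Our estimator does not need to know $\iota$, and its rates and limit law hold for every L\'evy noise with a finite fourth moment.

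The closest statistical results that we know concern parametric stationary moving averages with unit roots, which can be estimated at the rate $N^{-1}$ \cite{DD1996,DS2011}. There the spectrum vanishes throughout the record, whereas here it vanishes at one instant. A logarithmic divergence of the Fisher information, and the resulting rate $(N\log N)^{-1/2}$, are known from parametric location problems \cite{W1972}. Our faster rate rests on an idea from microlocal analysis: at a zero of the symbol with the right orientation, an operator almost annihilates a Gaussian wave packet. This goes back to H\"ormander \cite{H1960}; see \cite{Da1999,Z2001} and, for matrices, \cite{TC2004}. Zeros of spectrograms and their link to random entire functions have been used for filtering and detection \cite{BFC2020,F2015,HKR}. We also use Le Cam's discretized one-step estimators \cite[Section 5.7]{vdV} and the method of fuzzy hypotheses \cite[Section 2.7]{T2009}. To our knowledge, the non-parametric rates and the constant above are new.

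Section \ref{sec2} collects the tools that we quote and defines the model. In Section \ref{sec3} we study the spectrogram near a zero. Section \ref{sec4} contains the estimator and the upper bounds (Theorem \ref{thm:upper}). The matching lower bounds (Theorem \ref{thm:lower}) are proved in Section \ref{sec5}, using only causal state space models of dimension three.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed disc in $\R^2$ and $\mathbf 1_2$ for the identity matrix. The norm and inner product of $L^2(\R)$ are $\norm{\cdot}$ and $\ip{a}{b}=\int a\overline b$. An integral operator is identified with its kernel, and $\norm{\cdot}_{\op}$, $\norm{\cdot}_{\HS}$ are the operator and Hilbert--Schmidt norms. The letter $Z$ denotes a standard normal vector in $\R^2$. Positive constants $c,C$ may change from line to line and never depend on $N$. For the smoothness index $\beta>1$ we put
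\begin{align}\label{eq:h}
h=N^{-1/(2\beta)},\qquad \Lambda=\log(h\sqrt N)=\frac{\beta-1}{2\beta}\log N,\qquad \gamma=\min(\beta,2).
\end{align}
Note that $h^\beta=N^{-1/2}$ and $N^{-(\gamma-1)/2}\le h^{\beta-1}$. The space $C^\beta$ consists of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$.

\subsection{L\'evy processes and Gaussian likelihoods}\label{sec2-1}

Let $L$ be a two-sided L\'evy process such that $L(1)$ has mean zero, variance one and finite fourth cumulant $c_4$. For $a\in L^2(\R)$ we write $L(a)=\int a(u)L(du)$. If $a_1,\dots,a_4\in L^2(\R)$ are bounded, then
\begin{align}\label{eq:four}
E\prod_{j=1}^4L(a_j)=\int\! a_1a_2\int\! a_3a_4+\int\! a_1a_3\int\! a_2a_4+\int\! a_1a_4\int\! a_2a_3+c_4\int\! a_1a_2a_3a_4 .
\end{align}
The double It\^o integral $I_2(M)$ of a real symmetric kernel has variance $2\norm{M}_{\HS}^2$. We use four standard facts.

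\begin{enumerate}[label=(F\arabic*)]
\item If $c\le\norm{a_N}\le C$ and $\sup|a_N|\to0$, then $1/L(a_N)=O_P(1)$. Indeed, by the L\'evy--Khintchine formula the real or the imaginary part has a non-degenerate normal limit along subsequences.
\item A standardized quadratic form in centered i.i.d.\ variables with finite variance is asymptotically standard normal if its symmetric matrix $M_N$ has zero diagonal and $\norm{M_N}_{\op}/\norm{M_N}_{\HS}\to0$ \cite[Theorem 5.2]{dJ1987}.
\item Let $R$ be a symmetric Hilbert--Schmidt operator with $\norm{R}_{\op}\le1/2$. The centered Gaussian process indexed by real $L^2(\R)$ with covariance operator $1+R$ is equivalent to white noise, and the total variation distance is at most $C\norm{R}_{\HS}$. If $\norm{R_N}_{\op}\to0$ and $\norm{R_N}_{\HS}$ converges, then under white noise the log-likelihood ratio is $\frac12I_2(R_N)-\frac14\norm{R_N}_{\HS}^2+o_P(1)$, and $I_2(R_N)$ is asymptotically normal. This follows by diagonalizing the operator.
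\item Suppose that experiments indexed by $\tau\in\R^2$ have log-likelihood ratios $\tau^\top\Delta_N-\frac12I|\tau|^2+o_P(1)$ under $\tau=0$, where $I>0$ and $\Delta_N\to\sqrt I Z$ in distribution. Let $\ell$ be bounded, continuous and non-decreasing. Then all estimators $\hat\tau_N$ satisfy
\[
\sup_{\mathcal T\text{ finite}}\ \liminf_{N\to\infty}\ \max_{\tau\in\mathcal T}E_\tau\ell(|\hat\tau_N-\tau|)\ge E\ell(|Z|/\sqrt I).
\]
This is the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW}.
\end{enumerate}

\subsection{Locally stationary processes with a spectral zero}\label{sec2-2}

As in \cite{BSS}, we consider processes
\begin{align*}
Y_N(t)=\int_\R g_N^0(Nt,Nt-u)L(du)
\end{align*}
whose real, jointly measurable kernels $g_N^0(Nt,\cdot)$ approach a limiting kernel $g(t,\cdot)$. The transfer function and the time-varying spectral density are
\[
A(t,\lambda)=\int_\R e^{-i\lambda v}g(t,v)\,dv,\qquad f=\frac{F}{2\pi},\quad\text{where }F=|A|^2 .
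\]
We observe a measurable version of $\{Y_N(t),\,t\in[0,1]\}$.

\begin{Definition}\label{def:class}
Fix $\beta>1$, $K\ge1$ and a compact rectangle $D\subset(0,1)\times(0,\infty)$ with non-empty interior. The class $\G_N$ consists of all pairs $(g_N^0,g)$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item For all $v\in\R$, with $\omega(v)=(1+|v|)^{-\beta-3}$,
\[
\norm{g(\cdot,v)}_{C^\beta}+N\sup_{t\in\R}|g_N^0(Nt,v)-g(t,v)|\le K\omega(v).
\]
\item There is a point $z_0=(t_0,\lambda_0)$ with $B(z_0,1/K)\subset D$ such that $A(z_0)=0$ and $|A(z)|\ge|z-z_0|/K$ for all $z\in D$.
\end{enumerate}
\end{Definition}

By (A1), $A$ is bounded in $C^\beta(\R^2)$. Outside $D$ it may vanish in any way. We define a real symmetric matrix $Q$, its normalization $J$ and a complex number $\kappa_0$ by
\begin{align}\label{eq:Q}
y^\top Qy=|y_1\partial_tA(z_0)+y_2\partial_\lambda A(z_0)|^2,\qquad J=\frac{Q}{\sqrt{\det Q}},\qquad\kappa_0=-\frac{\partial_tA(z_0)}{\partial_\lambda A(z_0)} .
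\end{align}
By (A2) the eigenvalues of $Q$ lie in $[K^{-2},C]$. Hence $\kappa_0$ stays in a compact subset of $\C\setminus\R$, and
\begin{align}\label{eq:J}
y^\top Jy=\frac{|y_2-\kappa_0y_1|^2}{|\im\kappa_0|},\qquad y\in\R^2 .
\end{align}

\begin{Definition}
The index of the zero is $\iota=\operatorname{sign}\im\kappa_0$. The subclasses of $\G_N$ with $\iota=\pm1$ are denoted by $\G_N^\pm$.
\end{Definition}

The Jacobian determinant of $A$ at $z_0$ is $|\partial_\lambda A(z_0)|^2\im\kappa_0$, so $\iota$ is the winding number of $A$ around $z_0$.

\begin{Remark}\label{rem:model}
\begin{enumerate}[label=(\alph*)]
\item Replacing $v$ by $-v$ in both kernels turns $A$ into $\overline A$. This preserves $f$, $z_0$ and $J$ and reverses $\iota$. Thus $\G_N^+$ and $\G_N^-$ produce the same spectral densities.
\item Consider a sequence of state space models as in \cite[Section 4.3]{BSS} with coefficients in $C^\beta$, such that the time-varying and the frozen systems are uniformly exponentially stable. By Duhamel's formula their transition matrices at lag $v$ differ by $O(v^2e^{-cv}/N)$, and (A1) holds. In the CARMA case, let a simple root $r(t)$ of the moving average polynomial satisfy $r(t_0)=i\lambda_0$ and $\re r'(t_0)\ne0$. Then (A2) holds on a small rectangle and $\kappa_0=-ir'(t_0)$. So $\iota=-1$ if the root enters the right half-plane and $\iota=+1$ if it leaves it.
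\end{enumerate}
\end{Remark}

In Sections \ref{sec3} and \ref{sec4} the model for each $N$ is an arbitrary element of $\G_N$. In particular $g$, $z_0$ and $Q$ may depend on $N$, so all asymptotic statements are uniform over the class.

\section{The spectrogram near a zero}\label{sec3}

For $a\in L^2(\R)$ let
\[
Ga(u)=\int_\R a(u+v)\,g_N^0(u+v,v)\,dv .
\]
Then $\norm{G}_{\op}\le C$ by (A1), and $\int a(s)Y_N(s/N)\,ds=L(Ga)$ if $a$ has compact support. To a window $\chi$ and a point $z=(t,\lambda)$ we associate the wave packet
\[
\chi_z(s)=N^{-1/4}e^{-i\lambda s}\chi\Big(\frac{s-Nt}{\sqrt N}\Big).
\]
We write $x\chi$ for the window $x\mapsto x\chi(x)$.

\begin{Lemma}\label{lem:exp}
Uniformly for $z\in D$ and for $\chi$ in a bounded subset of the Schwartz space,
\[
\big\lVert G\chi_z-A(z)\chi_z-N^{-1/2}\big(\partial_tA(z)\,x\chi+i\partial_\lambda A(z)\,\chi'\big)_z\big\rVert=O(N^{-\gamma/2}).
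\]
\end{Lemma}

\begin{proof}
Put $\epsilon=N^{-1/2}$, $x=\epsilon(u-Nt)$ and $x_v=x+\epsilon v$. Then
\[
G\chi_z(u)=N^{-1/4}e^{-i\lambda u}\int e^{-i\lambda v}\chi(x_v)\,g_N^0(u+v,v)\,dv .
\]
Since $(u+v)/N=t+\epsilon x_v$, condition (A1) gives
\[
g_N^0(u+v,v)=g(t,v)+\epsilon x_v\partial_tg(t,v)+O\big(\epsilon^\gamma(1+x_v^2)\,\omega(v)\big).
\]
In $L^2(dx)$ we have $\chi(x_v)=\chi+\epsilon v\chi'+O(\epsilon^2v^2)$ and $x_v\chi(x_v)=x\chi+O(\epsilon|v|)$. Integrate over $v$, using Minkowski's inequality and $\int ve^{-i\lambda v}g(t,v)\,dv=i\partial_\lambda A(z)$.
\end{proof}

Fix a smooth, real and even window $\varphi$ with support in $[-1,1]$ and $\norm\varphi=1$. For $z\in D$ put
\[
S(z)=|L(G\varphi_z)|^2,\qquad S_0(z)=|L(\varphi_z)|^2,\qquad\rho(z)=|z-z_0|+N^{-1/2}.
\]
For large $N$ the support of $\varphi_z$ lies in $[0,N]$, so the spectrogram $S$ is observable. The next lemma shows that its fluctuations are small near $z_0$.

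\begin{Lemma}\label{lem:mom}
We have $|ES-F|\le C(\rho N^{-\gamma/2}+N^{-1})$ on $D$. For bounded measurable $w:D\to\R$,
\begin{gather*}
\Var\int_D wS_0\le\frac CN\int_D w^2,\qquad \Var\int_D w\,(S-FS_0)\le\frac C{N^2}\int_D w^2\rho^2,\\
\Var\int_D wS\le\frac CN\int_D w^2\rho^4 .
\end{gather*}
\end{Lemma}

\begin{proof}
Call a family $(a_z)_{z\in D}$ of bounded functions admissible if, for all $y\in L^2(\R)$ and $u\in\R$,
\[
\norm{a_z}\le C,\qquad\int_D|\ip{a_z}{y}|^2dz\le\frac CN\norm y^2,\qquad\int_D|a_z(u)|^2dz\le\frac CN .
\]
Suppose that $a_z(u)=e^{-i\lambda u}b_t(u)$ with $|b_t(u)|\le N^{-1/4}B(x)$, where $x=(u-Nt)/\sqrt N$. Then $\int|b_t(u)|^2dt\le\norm B^2/N$. By Plancherel's theorem in $\lambda$, the family $a_z/\norm B$ is admissible. In particular $(\varphi_z)$ is admissible.

Next let $e_z=\sqrt N(G\varphi_z-A(z)\varphi_z)$. In the notation of the previous proof, $e_z(u)=\int e^{-i\lambda(u+v)}b_{t,v}(u)\,dv$, where
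\begin{align*}
|b_{t,v}(u)|&=N^{1/4}\big|\varphi(x_v)g_N^0(u+v,v)-\varphi(x)g(t,v)\big|\\
&\le CN^{-1/4}\omega(v)\big(|\varphi(x_v)|+\sqrt N|\varphi(x_v)-\varphi(x)|\big).
\end{align*}
The last bracket has norm $O(1+|v|)$ in $L^2(dx)$. By Minkowski's inequality, $(e_z)$ is admissible.

Let $(a_z)$ and $(b_z)$ be admissible. By \eqref{eq:four}, the covariance of $L(a_z)\overline{L(b_z)}$ and $L(a_{z'})\overline{L(b_{z'})}$ is bounded in modulus by
\[
|\ip{a_z}{a_{z'}}|^2+|\ip{b_z}{b_{z'}}|^2+|\ip{\overline{a_z}}{b_{z'}}|^2+|\ip{\overline{b_z}}{a_{z'}}|^2+c_4\!\int(|a_z|^2+|b_z|^2)(|a_{z'}|^2+|b_{z'}|^2).
\]
This bound is symmetric in $z,z'$, and its integral over $z'$ is at most $C/N$. By Schur's test, $\int_Dw\,L(a_z)\overline{L(b_z)}\,dz$ has variance at most $CN^{-1}\int_D|w|^2$, also for complex $w$. The three variance bounds now follow from $|A|\le C\rho$ and
\[
S=FS_0+2N^{-1/2}\re\big(A\,L(\varphi_z)\overline{L(e_z)}\big)+N^{-1}|L(e_z)|^2 .
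\]
Finally $\ip{x\varphi}{\varphi}=\ip{\varphi'}{\varphi}=0$, so Lemma \ref{lem:exp} gives $\ip{e_z}{\varphi_z}=O(N^{-(\gamma-1)/2})$. Taking expectations in the last display proves the first claim.
\end{proof}

Let $\mathcal A=\{y\in\R^2:N^{-1/2}\le|y|\le h\}$. In polar coordinates, $\int_{\mathcal A}(y^\top Qy)^{-1}dy=2\pi\Lambda/\sqrt{\det Q}$. Differentiation with respect to $Q$ yields
\begin{align}\label{eq:ann}
\int_{\mathcal A}\frac{yy^\top}{(y^\top Qy)^2}\,dy=\frac{\pi\Lambda}{\sqrt{\det Q}}\,Q^{-1}.
\end{align}
The leading part of $\nabla\log f(z_0+y)$ on $\mathcal A$ is
\[
\mu(y)=\frac{2Qy}{y^\top Qy}\,1_{\mathcal A}(y),\qquad\text{and}\qquad\int\mu\mu^\top dy=4\pi\Lambda J .
\]
We shall need that
\begin{align}\label{eq:shift}
\norm{\mu(\cdot-d)-\mu}_{L^2(\R^2)}\le C(1+\sqrt N|d|),\qquad d\in\R^2 .
\end{align}
For $|d|\le N^{-1/2}$, the disc $|y|\le3N^{-1/2}$ contributes $O(1)$ to the squared norm. The strip around $|y|=h$ contributes $O(|d|/h)$, and the rest contributes $O(|d|^2\int_{\mathcal A}|y|^{-4}dy)=O(1)$. Larger $d$ are covered by the triangle inequality.

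\begin{Proposition}\label{prop:clt}
The random vector $T=\int\mu(z-z_0)(S_0(z)-1)\,dz$ satisfies
\[
\Big(\frac N{8\pi^2\Lambda}\Big)^{1/2}J^{-1/2}\,T\overset{d}{\longrightarrow}Z .
\]
\end{Proposition}

\begin{proof}
Fix a unit vector $e\in\R^2$ and put $w(z)=e^\top J^{-1/2}\mu(z-z_0)$, so that $\int w^2=4\pi\Lambda$. Let
\[
M(u,u')=\re\int w(z)\varphi_z(u)\overline{\varphi_z(u')}\,dz,\qquad m(u)=\int|w(z)|\,|\varphi_z(u)|^2dz .
\]
By It\^o's formula, $e^\top J^{-1/2}T=I_2(M)+\int M(u,u)\,d([L]_u-u)$. We have $|M(u,u')|\le m(u)+m(u')$. Since $\int|w|\,d\lambda\le C\log(3/|t-t_0|)$ for $|t-t_0|\le h$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:diag}
\int m^2du\le\frac1N\int\Big(\int|w|\,d\lambda\Big)^2dt\le\frac CN .
\end{align}
So the integral with respect to $[L]_u-u$ has variance $O(1/N)$ and is negligible.

The function $V(x,\xi)=|\int\varphi(r)\varphi(r+x)e^{-i\xi r}dr|$ decreases rapidly and $\int V^2=2\pi$. Moreover $|\ip{\varphi_z}{\varphi_{z'}}|=V(\sqrt N(z-z'))$ and
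\[
2\norm M_{\HS}^2=\iint w(z)w(z')\Big[V^2\big(\sqrt N(z-z')\big)+V^2\big(\sqrt N(t-t',\lambda+\lambda')\big)\Big]dz\,dz' .
\]
The second term is smaller than any power of $1/N$, because $\lambda+\lambda'\ge c$ on $D$. For the first term we use $\int w\,w(\cdot-d)=\int w^2-\frac12\int(w-w(\cdot-d))^2$ and \eqref{eq:shift}. This gives
\[
2\norm M_{\HS}^2=\frac{8\pi^2\Lambda+O(1)}N .
\]
Admissibility of $(\varphi_z)$ gives $\norm M_{\op}\le C\sup|w|/N\le CN^{-1/2}$. Since $\norm{\partial_u\varphi_z}\le C$, we also have
\[
\norm{\nabla M}_{L^2(\R^2)}^2\le C\iint|w(z)w(z')|\,V\big(\sqrt N(z-z')\big)\,dz\,dz'\le C\Lambda/N .
\]

Fix $\delta\in(0,1)$. Average $M$ over the squares of the lattice $\delta\Z^2$, set the result to zero on the diagonal squares, and call it $M^\delta$. Averaging does not increase the operator norm. By Poincar\'e's inequality it changes $M$ by at most $C\delta\sqrt{\Lambda/N}$ in Hilbert--Schmidt norm. By \eqref{eq:diag}, the part on the diagonal squares has Hilbert--Schmidt norm $O(N^{-1/2})$. Now $I_2(M^\delta)$ is a quadratic form in finitely many i.i.d.\ increments of $L$, and (F2) applies for small $\delta$. Let $N\to\infty$ and then $\delta\to0$. The Cram\'er--Wold device completes the proof.
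\end{proof}

\section{Estimation of a zero}\label{sec4}

\begin{Theorem}\label{thm:upper}
There are estimators $\hat z$ and $\hat\iota$, depending only on the observations and on $\beta,K,D$, with the following properties. Let $L$ be as in Section \ref{sec2-1} and take any sequence of models from $\G_N$.
\begin{enumerate}[label=(\alph*)]
\item $P(\hat\iota=\iota)\to1$.
\item If $\iota=+1$ for all $N$, then $\sqrt{N\log N}\,J^{1/2}(\hat z-z_0)\overset d\longrightarrow\sqrt{\beta/(\beta-1)}\,Z$.
\item If $\iota=-1$ for all $N$, then $\hat z-z_0=O_P\big(N^{-1+1/(2\beta)}\big)$.
\end{enumerate}
\end{Theorem}

The construction has three stages. Each is well defined with probability tending to one, and on the remaining event the estimators take arbitrary values. We use the following discretization principle. A statistic with values in a lattice of mesh $\delta_N$ that lies within $O_P(\delta_N)$ of a deterministic point takes, with probability close to one, only boundedly many values. It can therefore be treated as deterministic in proofs of $O_P$ bounds.

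\subsection{Pilot estimators}\label{sec4-1}

The spectral density gains one order of smoothness at its zero. To see this, take the Taylor polynomial of $A$ at $z_0$ of degree $\lceil\beta\rceil-1$. Let $P$ consist of the terms of degree at most $\lceil\beta\rceil$ in $z-z_0$ of its squared modulus. Since $A(z_0)=0$,
\begin{align}\label{eq:P}
|F(z)-P(z)|\le C|z-z_0|^{\beta+1}\ \text{ on }D,\qquad P(z_0+y)=y^\top Qy+O(|y|^3).
\end{align}

\begin{Proposition}\label{prop:pilot}
There are estimators $\tilde z$, $\tilde Q$ and a random polynomial $\tilde P$ of degree at most $\lceil\beta\rceil$, all computed from $S$, such that
\begin{align}\label{eq:pilot}
\tilde z-z_0=O_P(N^{-1/2}),\quad\tilde Q-Q=O_P(h^{\beta-1}),\quad\partial^\alpha(\tilde P-P)(\tilde z)=O_P(h^{\beta+1-|\alpha|})
\end{align}
for all multi-indices $\alpha$. The entries of $\tilde z$ lie in $N^{-1/2}\Z$, and those of the symmetric matrix $\tilde Q$ lie in $h^{\beta-1}\Z$.
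\end{Proposition}

\begin{proof}
We first locate $z_0$ to within $O(h)$. For $z\in D$ and $h\le r\le1$ let $\bar S(z,r)$ be the average of $S$ over $D\cap B(z,r)$. By (A2), Lemma \ref{lem:mom} and $N^{-1/2}=o(h)$, its mean lies between two constant multiples of $|z-z_0|^2+r^2$. Its variance is at most $C(E\bar S(z,r))^2/(Nr^2)$.

Let $r_j=2^{-j}$, let $D_j$ be a maximal $r_j$-separated subset of $D$, and let $R\ge\operatorname{diam}D$ be a constant. Start from any $z^{(0)}\in D$. Let $z^{(j)}$ minimize $\bar S(\cdot,r_j)$ over $D_j\cap B(z^{(j-1)},(2R+1)r_j)$, and stop at the last $j$ with $r_j\ge h$.

Consider the event that $\bar S(z,r_j)$ is within a factor two of its mean for all these $j$ and all $z\in D_j\cap B(z_0,(4R+1)r_j)$. By Chebyshev's inequality its complement has probability $O(\sum_j1/(Nr_j^2))=O(1/(Nh^2))\to0$. On this event, suppose that $|z^{(j-1)}-z_0|\le Rr_{j-1}$. Then all candidates at step $j$ lie in $B(z_0,(4R+1)r_j)$, and one of them lies in $B(z_0,r_j)$. Hence $|z^{(j)}-z_0|\le C_0r_j$, where $C_0$ depends only on $\beta,K,D$. We take $R\ge C_0$. By induction the final point $z^\circ$ satisfies $|z^\circ-z_0|\le2Rh$, and it belongs to a deterministic set of bounded size.

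Let $\tilde P$ be the least squares approximation of $S$ on $B(z^\circ,h)$ by a polynomial of degree at most $\lceil\beta\rceil$. On this disc $|ES-P|\le Ch^{\beta+1}$, by \eqref{eq:P} and Lemma \ref{lem:mom}. In the variable $(z-z^\circ)/h$, each coefficient of $\tilde P$ has the form $\int_{B(z^\circ,h)}wS$ with $|w|\le Ch^{-2}$. For each possible value of $z^\circ$ its variance is at most $Ch^2/N=Ch^{2\beta+2}$. Therefore
\[
\partial^\alpha(\tilde P-P)=O_P(h^{\beta+1-|\alpha|})\quad\text{uniformly on }B(z^\circ,3Rh).
\]
On that disc $\nabla^2\tilde P=2Q+o_P(1)$, and $\nabla\tilde P(z_0)=O_P(h^\beta)$. So the minimizer of $\tilde P$ over the disc is within $O_P(h^\beta)=O_P(N^{-1/2})$ of $z_0$. Round it to obtain $\tilde z$, and round $\frac12\nabla^2\tilde P(\tilde z)$ to obtain $\tilde Q$.
\end{proof}

\subsection{Gaining a logarithm}\label{sec4-2}

Each dyadic ring in $z_0+\mathcal A$ carries about the same amount of information on $z_0$, and the second stage combines the rings. Let $\tilde P_2$ be $\tilde P$ minus its first order Taylor polynomial at $\tilde z$. With $\tilde J=\tilde Q/\sqrt{\det\tilde Q}$ we define
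\begin{align*}
w(y)=\frac{2\tilde Qy}{(y^\top\tilde Qy)^2}1_{\mathcal A}(y),\qquad U=\int w(y)\,(S-\tilde P_2)(\tilde z+y)\,dy,\qquad\check z=\tilde z-\frac{\tilde J^{-1}U}{4\pi\Lambda}.
\end{align*}

\begin{Proposition}\label{prop:onestep}
For either index, $\sqrt{N\log N}\,J^{1/2}(\check z-z_0)\overset d\longrightarrow\sqrt{\beta/(\beta-1)}\,Z$.
\end{Proposition}

\begin{proof}
We claim that
\begin{align}\label{eq:U}
U=4\pi\Lambda\tilde J(\tilde z-z_0)+T+O_P(N^{-1/2}).
\end{align}
By the discretization principle we may take $\tilde z$ and $\tilde Q$ deterministic, with the rates in \eqref{eq:pilot}. On $\mathcal A$ we then have $|w(y)|\le C|y|^{-3}$ and $\rho(\tilde z+y)\le C|y|$. We split $S-\tilde P_2$ into $P-\tilde P_2$, $ES-P$ and $S-ES$.

Expand $P-\tilde P_2$ about $\tilde z$. The constant term contributes nothing, as $w$ is odd. By \eqref{eq:pilot}, a term of degree $j\ge2$ contributes $O_P(h^{\beta+1-j})\int_{\mathcal A}|y|^{j-3}dy=O_P(h^\beta)$. By \eqref{eq:ann}, the linear term contributes
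\[
\frac{2\pi\Lambda}{\sqrt{\det\tilde Q}}\nabla P(\tilde z)=4\pi\Lambda\tilde J(\tilde z-z_0)+o(N^{-1/2}),
\]
since $\nabla P(\tilde z)=2Q(\tilde z-z_0)+O(1/N)$ and $\Lambda h^{\beta-1}\to0$.

By \eqref{eq:P} and Lemma \ref{lem:mom}, the contribution of $ES-P$ is bounded by
\[
C\int_{\mathcal A}|y|^{-3}\big(|y|^{\beta+1}+|y|N^{-\gamma/2}+N^{-1}\big)dy\le C\big(h^\beta+\Lambda N^{-\gamma/2}+N^{-1/2}\big)=O(N^{-1/2}).
\]

Replacing $S-ES$ by $F(S_0-1)$ causes a centered error whose variance is at most $CN^{-2}\int_{\mathcal A}|y|^{-4}dy=O(1/N)$, again by Lemma \ref{lem:mom}. On $\mathcal A$ we have $F(\tilde z+y)=y^\top Qy+O(|y|N^{-1/2}+|y|^{1+\gamma})$, so that
\[
|w(y)F(\tilde z+y)-\mu(y)|\le C\big(h^{\beta-1}|y|^{-1}+N^{-1/2}|y|^{-2}+|y|^{\gamma-2}\big).
\]
The right-hand side is bounded in $L^2(\mathcal A)$. Together with \eqref{eq:shift}, this shows that $w(z-\tilde z)F(z)-\mu(z-z_0)$ is bounded in $L^2(D)$. By the first variance bound of Lemma \ref{lem:mom}, the contribution of $S-ES$ is $T+O_P(N^{-1/2})$. This proves \eqref{eq:U}.

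It follows that $\check z-z_0=-(4\pi\Lambda)^{-1}\tilde J^{-1}(T+O_P(N^{-1/2}))$. By Proposition \ref{prop:clt}, $\sqrt{2\Lambda N}\,J^{1/2}(\check z-z_0)$ converges in distribution to $Z$. It remains to insert \eqref{eq:h}.
\end{proof}

\subsection{Zeros of a chirp transform}\label{sec4-3}

By \eqref{eq:J}, the quadratic equation $(1,\kappa)Q(1,\kappa)^\top=0$ has the roots $\kappa_0$ and $\overline{\kappa_0}$. Let $\kappa_-$ be the root in the lower half-plane, and let $\tilde\kappa$ be the corresponding root for $\tilde Q$. Then $\tilde\kappa-\kappa_-=O_P(h^{\beta-1})$. We transform the data with the Gaussian window determined by $\tilde\kappa$,
\[
\mathcal C(t,\lambda)=\int_0^NY_N(s/N)\exp\Big(-i\lambda s-i\tilde\kappa\frac{(s-Nt)^2}{2N}\Big)ds .
\]
Put $\delta_N=N^{-1/2}(\log N)^{-1/4}$. If $\mathcal C$ vanishes somewhere in $B(\check z,\delta_N)$, we let $\hat z$ be a zero closest to $\check z$ and set $\hat\iota=-1$. Otherwise we set $\hat z=\check z$ and $\hat\iota=+1$.

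\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $\tau\in\C$ and $\im\kappa<0$ let $\chi^{\tau,\kappa}(x)=\exp(-i\tau x-i\kappa x^2/2)$ and
\[
H(\tau,\kappa)=\sqrt N\int_0^NY_N(s/N)\,\chi^{\tau,\kappa}_{z_0}(s)\,ds .
\]
This function is holomorphic. Up to a factor without zeros, $\mathcal C(z)$ equals $H(\tau(z),\tilde\kappa)$, where
\[
\tau(z)=\sqrt N\big(\lambda-\lambda_0-\tilde\kappa(t-t_0)\big).
\]
With probability tending to one, $z\mapsto\tau(z)$ is an affine bijection from $\R^2$ onto $\C$ and $|\tau(z)|$ is comparable to $\sqrt N|z-z_0|$. By Proposition \ref{prop:onestep}, the image of $B(\check z,\delta_N)$ then lies, with probability tending to one, between the discs about $0$ of radii $c(\log N)^{-1/4}$ and $C(\log N)^{-1/4}$.

The part of $\chi^{\tau,\kappa}_{z_0}$ outside $[0,N]$ has exponentially small norm. Since $A(z_0)=0$, Lemma \ref{lem:exp} and \eqref{eq:Q} give
\begin{align}\label{eq:H}
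H(\tau,\kappa)=\partial_\lambda A(z_0)\,L\Big(\big((\tau+(\kappa-\kappa_0)x)\chi^{\tau,\kappa}\big)_{z_0}\Big)+O(h^{\beta-1})
\end{align}
in $L^2(P)$, locally uniformly in $(\tau,\kappa)$. By Cauchy's formula this expansion may be differentiated. It also shows that $E|H|^2$ is locally bounded. Using Cauchy's formula again, the suprema of $H$ and its derivatives over compact sets are $O_P(1)$.

Suppose that $\iota=+1$, so that $\kappa_-=\overline{\kappa_0}$. Then $1/H(0,\kappa_-)=O_P(1)$ by \eqref{eq:H} and (F1). Uniformly for $|\tau|\le C(\log N)^{-1/4}$ we have $H(\tau,\tilde\kappa)=H(0,\kappa_-)+o_P(1)$. Hence, with probability tending to one, $\mathcal C$ has no zero in $B(\check z,\delta_N)$. In that event $\hat\iota=+1$ and $\hat z=\check z$, and (b) follows from Proposition \ref{prop:onestep}.

Suppose that $\iota=-1$, so that $\kappa_-=\kappa_0$. Now \eqref{eq:H} gives $H(0,\kappa_0)=O_P(h^{\beta-1})$ and
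\[
H_1:=\partial_\tau H(0,\kappa_0)=\partial_\lambda A(z_0)L(\chi^{0,\kappa_0}_{z_0})+o_P(1).
\]
Thus $1/H_1=O_P(1)$ by (F1). Uniformly for $|\tau|\le1$,
\[
H(\tau,\tilde\kappa)=\tau H_1+O_P(|\tau|^2)+O_P(h^{\beta-1}).
\]
On the circle $|\tau|=c(\log N)^{-1/4}$ the first term dominates with probability tending to one. By Rouch\'e's theorem there is then a zero inside the circle, so $\hat\iota=-1$. The same expansion shows that every zero with $|\tau|\le C(\log N)^{-1/4}$ is $O_P(h^{\beta-1})$. Therefore $\hat z-z_0=O_P(N^{-1/2}h^{\beta-1})$, which is (c). Splitting a general sequence of models according to the index gives (a).
\end{proof}

\begin{Remark}
Proposition \ref{prop:onestep} remains true with $\tilde J$ in place of $J$. It thus yields an asymptotic confidence ellipse of level $1-\alpha$ for either index. Because $\det\tilde J=1$, the area of the ellipse is $2\pi\log(1/\alpha)\frac\beta{\beta-1}/(N\log N)$, whatever the kernel and the noise.
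\end{Remark}

\section{Lower bounds}\label{sec5}

In this section $L=W$ is a standard Brownian motion, and infima are taken over all estimators based on $\{Y_N(t),\,t\in[0,1]\}$.

\begin{Theorem}\label{thm:lower}
Let $K$ be sufficiently large in terms of $\beta$ and $D$.
\begin{enumerate}[label=(\alph*)]
\item For every bounded, continuous and non-decreasing $\ell:[0,\infty)\to[0,\infty)$,
\[
\lim_{N\to\infty}\inf_{\hat z}\sup_{\G_N^+}E\,\ell\Big(\sqrt{N\log N}\,\big|J^{1/2}(\hat z-z_0)\big|\Big)=E\,\ell\Big(\sqrt{\tfrac\beta{\beta-1}}\,|Z|\Big).
\]
\item We have
\[
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\inf_{\hat z}\sup_{\G_N^-}P\Big(|\hat z-z_0|>\delta N^{-1+1/(2\beta)}\Big)=1 .
\]
\end{enumerate}
\end{Theorem}

\subsection{A family of state space models}\label{sec5-1}

Fix an interior point $(t_*,\lambda_*)$ of $D$ and a number $\kappa_*\in\C\setminus\R$, and put $s_*=Nt_*$. Choose $\nu>0$ with $|\kappa_*|\nu\le\lambda_*/2$. Let $\psi:\R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. For $\theta,\sigma\in\C$ with $|\theta|\le h^\beta$ and $|\sigma|\le h^{\beta-1}$ define
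\begin{align*}
\zeta_*(t)=\lambda_*+\kappa_*\nu\tanh\frac{t-t_*}\nu,\qquad\zeta(t)=\zeta_*(t)+\big(\theta+\sigma(t-t_*)\big)\psi\Big(\frac{t-t_*}h\Big).
\end{align*}
The difference $\zeta-\zeta_*$ is bounded in $C^\beta$ and tends to zero in $C^1$. Write $\zeta=p+iq$, so that $p\ge\lambda_*/4$ for large $N$. The function
\[
y_{\theta,\sigma}(u)=\exp\Big(-i\int_{s_*}^u\zeta(r/N)\,dr\Big)
\]
and its conjugate are annihilated by the real operator $\D_{\theta,\sigma}=\partial_u^2+b_1(u)\partial_u+b_0(u)$, where
\begin{align}\label{eq:b}
b_1=-2q-\frac{p'}{Np},\qquad b_0=|\zeta|^2+\frac{qp'-pq'}{Np}.
\end{align}
Here and below, functions of rescaled time are evaluated at $u/N$ or $s/N$. With $k(v)=\frac12v^2e^{-v}1_{\{v\ge0\}}$ we set
\[
g_N^0(s,v)=k''(v)-b_1(s-v)k'(v)+b_0(s-v)k(v),\qquad g=k''+2qk'+|\zeta|^2k .
\]
This is a causal state space model of dimension three in which only the input vector varies with time. Its transfer function is
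\[
A(t,\lambda)=-\frac{(\lambda-\zeta(t))(\lambda+\overline{\zeta(t)})}{(1+i\lambda)^3}.
\]
Since $|q'|\ge c$ on $[0,1]$, the map $(t,\lambda)\mapsto\lambda-\zeta(t)$ is uniformly bi-Lipschitz on $D$. Hence the model belongs to $\G_N$ for large $K$ and $N$. Its zero lies within $O(|\theta|)$ of $(t_*,\lambda_*)$. Uniformly in the parameters,
\begin{align}\label{eq:zero}
\lambda_0-\lambda_*-\kappa_*(t_0-t_*)=\theta(1+o(1)),\qquad\kappa_0=\zeta'(t_0)\to\kappa_* .
\end{align}
In particular $\iota=\operatorname{sign}\im\kappa_*$.

We have $Ga=\D_{\theta,\sigma}\eta$, where $\eta(u)=\int k(s-u)a(s)\,ds$ lies in the Sobolev space $H^2(\R)$ and does not involve the parameters. It therefore suffices to prove the lower bounds for the more informative observation
\begin{align}\label{eq:obs}
\big\{W(\D_{\theta,\sigma}\eta):\eta\in H^2(\R)\big\}.
\end{align}

Write $\D=\D_{0,0}$, $y=y_{0,0}$ and $p_*=\re\zeta_*$. The difference $\D_{\theta,\sigma}-\D$ is an operator of first order. By \eqref{eq:b}, its coefficients $\Delta b=(\Delta b_1,\Delta b_0)$ satisfy
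\begin{align}\label{eq:db}
|\Delta b(s)|\le C\Big(|\theta|+|\sigma|\frac{1+|s-s_*|}N\Big)1_{\{|s-s_*|\le Nh\}} .
\end{align}
Let $H_*^2=\{\eta\in H^2(\R):\eta(s_*)=\eta'(s_*)=0\}$. The next lemma transfers the perturbation to the noise, and it shows where the two indices differ.

\begin{Lemma}\label{lem:B}
There is an integral operator $B$ such that $\D_{\theta,\sigma}\eta=(1+B)\D\eta$. This holds for all $\eta\in H^2(\R)$ if $\im\kappa_*>0$, and for all $\eta\in H_*^2$ if $\im\kappa_*<0$. The operator depends linearly on $\Delta b$, and
\[
\norm B_{\op}\le C\sqrt N\sup|\Delta b|,\qquad\norm B_{\HS}^2\le C\int\frac{N|\Delta b(s)|^2}{|s-s_*|+\sqrt N}\,ds .
\]
Moreover $\norm{B+B^*}_{\HS}^2=2\norm B_{\HS}^2$.
\end{Lemma}

\begin{proof}
As a function of $s$, the kernel $\Gamma(s,u)=-\im(y(s)/y(u))/p_*(u/N)$ is annihilated by $\D$. At $s=u$ it has value $0$ and derivative $1$.

Let $\im\kappa_*>0$ and $\eta\in C_c^\infty(\R)$. By variation of constants,
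\[
\eta(s)=\int_{-\infty}^s\Gamma(s,u)\D\eta(u)\,du=-\int_s^\infty\Gamma(s,u)\D\eta(u)\,du .
\]
We use the first formula for $s<s_*$ and the second for $s>s_*$. If $\im\kappa_*<0$ and $\eta\in H_*^2$, we use $\eta(s)=\int_{s_*}^s\Gamma(s,u)\D\eta(u)\,du$. The same formulas with $\partial_s\Gamma$ give $\eta'$. Thus the identity holds with
\begin{align}\label{eq:B}
B(s,u)=\pm\big(\Delta b_1(s)\partial_s+\Delta b_0(s)\big)\Gamma(s,u).
\end{align}
In the first case the kernel is restricted to $s$ between $s_*$ and $u$, and in the second case to $u$ between $s_*$ and $s$. So $B(s,u)B(u,s)=0$ almost everywhere, which gives the last claim.

Put $d=|s-s_*|\le Nh$ and $r=|s-u|$. In both cases, on the region just described,
\begin{align}\label{eq:decay}
\Big|\frac{y(s)}{y(u)}\Big|=\exp\Big(-\Big|\int_u^s\im\zeta_*(x/N)\,dx\Big|\Big)\le\exp\Big(-cr\min\Big\{\frac{d+r}N,1\Big\}\Big).
\end{align}
The integral of this bound over $r>0$ is $O(N/(d+\sqrt N))$, and $|B(s,u)|\le C|\Delta b(s)|\,|y(s)/y(u)|$. This gives the Hilbert--Schmidt bound. Dropping $d$ in \eqref{eq:decay} and using Young's inequality gives the operator bound. In the first case the identity then extends to $H^2(\R)$ by density.
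\end{proof}

\subsection{Zeros of positive index}\label{sec5-2}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
The upper bound is Theorem \ref{thm:upper}(b). For the lower bound take $\im\kappa_*>0$, $\sigma=0$ and $\theta=\tau/\sqrt{N\log N}$ with fixed $\tau\in\C\cong\R^2$. By Lemma \ref{lem:B}, the observation \eqref{eq:obs} is a parameter-free function of the process $\xi(a)=W((1+B)a)$, $a\in L^2(\R)$. So it suffices to bound the risk of estimators based on $\xi$.

By \eqref{eq:b}, $\Delta b_1=-2\psi\im\theta$ and $\Delta b_0=2\psi\re(\overline{\zeta_*}\theta)$ up to errors $O(|\theta|^2+|\theta|/(Nh))$, where $\psi$ stands for $\psi((s-s_*)/(Nh))$. By Lemma \ref{lem:B} these errors change $B$ by $o(1)$ in Hilbert--Schmidt norm. The main terms satisfy $(\Delta b_1\partial_s+\Delta b_0)y=2p_*\theta\psi y$. By \eqref{eq:B} they produce the kernel
\[
B_\tau(s,u)=\mp2\psi\,\frac{p_*(s/N)}{p_*(u/N)}\,\im\Big(\theta\frac{y(s)}{y(u)}\Big),
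\]
which is real-linear in $\tau$ and satisfies $\norm{B_\tau}_{\op}=O((\log N)^{-1/2})$.

To compute $\norm{B_\tau}_{\HS}^2$ we use $2(\im x)^2=|x|^2-\re x^2$. In the oscillating term we write $y^{-2}=(y^{-2})'/(2i\zeta_*)$ and integrate by parts in $u$. By \eqref{eq:decay} the integral over $u$ is then $O(|\theta|^2)$, so this term contributes $O(|\theta|^2Nh)=o(1)$.

In the other term, the range $d=|s-s_*|\le\sqrt N\log N$ contributes $O(|\theta|^2N\log\log N)=o(1)$. For $\sqrt N\log N\le d\le Nh$ substitute $|u-s|=Nx/d$. Dominated convergence, with the majorant from \eqref{eq:decay}, gives uniformly in this range
\[
\int\frac{p_*(s/N)^2}{p_*(u/N)^2}\Big|\frac{y(s)}{y(u)}\Big|^2du=\frac{N(1+o(1))}{2d\,\im\kappa_*}.
\]
Integrating over both sides of $s_*$, we obtain
\[
\norm{B_\tau}_{\HS}^2=\frac{2|\theta|^2N\Lambda}{\im\kappa_*}+o(1)\longrightarrow I|\tau|^2,\qquad I=\frac{\beta-1}{\beta\,\im\kappa_*}.
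\]

The covariance operator of $\xi$ is $1+B+B^*+B^*B$, and $\norm{B^*B}_{\HS}\le\norm B_{\op}\norm B_{\HS}\to0$. By (F3) and Lemma \ref{lem:B}, the log-likelihood ratio is
\[
\tfrac12I_2(B_\tau+B_\tau^*)-\tfrac12I|\tau|^2+o_P(1).
\]
The first term is linear in $\tau$ and asymptotically normal with variance $I|\tau|^2$, so (F4) applies. Given $\hat z=(\hat t,\hat\lambda)$, put $\hat\tau=\sqrt{N\log N}\,(\hat\lambda-\lambda_*-\kappa_*(\hat t-t_*))$. By \eqref{eq:J} and \eqref{eq:zero},
\[
\sqrt{N\log N}\,\big|J^{1/2}(\hat z-z_0)\big|=(1+o(1))\frac{|\hat\tau-\tau|}{\sqrt{\im\kappa_*}}+o(1)
\]
uniformly in $\hat z$. Now (F4) gives the assertion, because $I\im\kappa_*=(\beta-1)/\beta$.
\end{proof}

\subsection{Zeros of negative index}\label{sec5-3}

If $\im\kappa_*<0$, then $y_{\theta,\sigma}\in H^2(\R)$, and the observation \eqref{eq:obs} vanishes at $\eta=y_{\theta,\sigma}$. Any two distinct parameter values thus give mutually singular laws in \eqref{eq:obs}, and comparing two models yields nothing. We therefore randomize the slope $\sigma$ and show that this conceals a displacement of the zero.

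\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $\im\kappa_*<0$ and a small $\epsilon\in(0,\frac12)$. Put
\[
\sigma=\epsilon h^{\beta-1}\varsigma,\qquad\theta=\epsilon^2h^{\beta-1}N^{-1/2}\tau=\epsilon^2N^{-1+1/(2\beta)}\tau,
\]
where $\tau\in[0,1]$ is fixed and $\varsigma$ is uniformly distributed on the complex unit disc, independently of $W$.

\emph{Step 1: reduction of the observation.} Let $\xi(a)=W((1+B)a)$ with $B$ from Lemma \ref{lem:B}. By \eqref{eq:db}, for large $N$,
\[
\norm B_{\HS}^2\le C\big(|\theta|^2N\log N+|\sigma|^2Nh^2\big)\le C\epsilon^2 .
\]
By (F3), the law of $(\varsigma,\xi)$ is within $C\epsilon$ in total variation of the law $\mathbb Q$ under which $\xi$ is white noise independent of $\varsigma$.

We have $H^2(\R)=H_*^2\oplus\operatorname{span}\{\re y,\im y\}$, and on $H_*^2$ the observation is $\xi(\D\eta)$. So \eqref{eq:obs} is a parameter-free function of $\xi$ and the complex variable $W(\D_{\theta,\sigma}y)$. To express this variable through $\xi$, let
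\[
\tilde y=(1-\alpha)y_{\theta,\sigma}+\alpha\,\overline{y_{\theta,\sigma}},\qquad\alpha=\frac\theta{2(\lambda_*+\re\theta)} .
\]
Then $\D_{\theta,\sigma}\tilde y=0$, and $\tilde y$ has the same value and derivative at $s_*$ as $y$. Hence $y-\tilde y\in H_*^2$ and
\[
W(\D_{\theta,\sigma}y)=W(\D_{\theta,\sigma}(y-\tilde y))=\xi(\D(y-\tilde y))=-\xi(\D\tilde y).
\]
Thus it suffices to consider estimators based on $(\xi,\Phi_\tau(\varsigma))$, where
\[
\Phi_\tau(\varsigma)=-\xi(\D\tilde y)/n_N,\qquad n_N=2\lambda_*\epsilon h^{\beta-1}N^{-1/4}.
\]

\emph{Step 2: linearization.} With $\Delta\zeta=\zeta-\zeta_*$, direct differentiation gives
\[
-\D y_{\theta,\sigma}=\Big[\Delta\zeta\Big(2p_*-\frac{ip_*'}{Np_*}+\Delta\zeta\Big)+\frac iN(\Delta\zeta)'\Big]y_{\theta,\sigma}.
\]
Put $x=(u-s_*)/\sqrt N$. The right-hand side vanishes for $|x|>h\sqrt N$ and is holomorphic in $\varsigma$. Let $|\varsigma|\le2$. Then
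\[
\Delta\zeta=\epsilon h^{\beta-1}N^{-1/2}(\epsilon\tau+\varsigma x)\,\psi\Big(\frac x{h\sqrt N}\Big),\qquad|(\Delta\zeta)'|\le C\epsilon h^{\beta-1}.
\]
For $|x|\le h\sqrt N$ we have $|y_{\theta,\sigma}|\le Ce^{-cx^2}$. For fixed $x$ we have $e^{i\lambda_*(u-s_*)}y_{\theta,\sigma}\to e^{-i\kappa_*x^2/2}$. Define
\[
a_j(u)=N^{-1/4}e^{-i\lambda_*(u-s_*)}x^je^{-i\kappa_*x^2/2},\qquad j=0,1 .
\]
By dominated convergence, $\norm{-\D y_{\theta,\sigma}/n_N-\epsilon\tau a_0-\varsigma a_1}\to0$ uniformly for $|\varsigma|\le2$. Since $\D$ is real and $\alpha\to0$, the same holds with $\tilde y$ in place of $y_{\theta,\sigma}$. Therefore
\[
\Phi_\tau(\varsigma)=\epsilon\tau\,\xi(a_0)+\varsigma\,\xi(a_1)+R_\tau(\varsigma),\qquad\sup_{|\varsigma|\le2}E|R_\tau(\varsigma)|^2\to0,
\]
where the expectation is over white noise $\xi$. As $\alpha$ does not depend on $\varsigma$, the power series of $\xi(\D y_{\theta,\sigma})$ in $\varsigma$ defines a version of $R_\tau$ that is harmonic. By the interior estimates for harmonic functions, the $C^1$ norm of $R_\tau$ on the unit disc tends to zero in $\mathbb Q$-probability. Moreover $\xi(a_0)$ and $1/\xi(a_1)$ are $O_{\mathbb Q}(1)$, by (F1), and $a_0,a_1$ do not depend on $\epsilon$.

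\emph{Step 3: the mixtures are close.} A map of the unit disc that is within $b<\frac12$ of the identity in $C^1$ is injective. It transports the uniform distribution to a law on the disc of radius $1+b$ with density at most $(1+Cb)/\pi$. This law is within $Cb$ of the uniform one in total variation. Under $\mathbb Q$ we condition on $\xi$ and apply this to $\Phi_\tau/\xi(a_1)$ and to $\Phi_0/\xi(a_1)$. Let $\bar P_\tau$ be the true law of $(\xi,\Phi_\tau(\varsigma))$. Together with Step 1 we obtain
\[
\limsup_{N\to\infty}\norm{\bar P_\tau-\bar P_0}_{TV}\le C\epsilon+\limsup_{N\to\infty}E_{\mathbb Q}\min\Big\{1,C\epsilon\Big|\frac{\xi(a_0)}{\xi(a_1)}\Big|\Big\}=:\varrho(\epsilon),
\]
and $\varrho(\epsilon)\to0$ as $\epsilon\to0$.

\emph{Step 4: conclusion.} Fix $n$ and let $\tau_j=j/n$, $j=1,\dots,n$. Let $\mathcal Z_j$ be the set of zeros of the models with $\tau=\tau_j$ and $|\varsigma|\le1$. By \eqref{eq:zero}, these sets are at least $c\epsilon^2N^{-1+1/(2\beta)}/n$ apart for large $N$. For $\delta<c\epsilon^2/(2n)$ the events
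\[
E_j=\big\{\operatorname{dist}(\hat z,\mathcal Z_j)\le\delta N^{-1+1/(2\beta)}\big\}
\]
are therefore disjoint. For some $j$ we have $\bar P_0(E_j)\le1/n$, and then $\bar P_{\tau_j}(E_j)\le1/n+\varrho(\epsilon)+o(1)$. Since $\bar P_{\tau_j}$ is a mixture, one of its components, a model in $\G_N^-$, satisfies
\[
P\big(|\hat z-z_0|>\delta N^{-1+1/(2\beta)}\big)\ge1-1/n-\varrho(\epsilon)-o(1).
\]
As $n$ and $\epsilon$ were arbitrary, the assertion follows.
\end{proof}

We close with the consequence for likelihood approximations that are built from the spectrum alone.

\begin{Corollary}
Let $L$ be a Brownian motion and let $K$ be as in Theorem \ref{thm:lower}. The classes $\G_N^+$ and $\G_N^-$ have the same time-varying spectral densities, but their minimax rates for $z_0$ are $(N\log N)^{-1/2}$ and $N^{-1+1/(2\beta)}$, respectively. The experiments indexed by $\G_N$ are not asymptotically equivalent, in Le Cam's sense, to any experiments whose laws depend on the model only through $f$.
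\end{Corollary}

\begin{proof}
The first statement combines Remark \ref{rem:model}(a) with Theorems \ref{thm:upper} and \ref{thm:lower}. For the second, take two models with the same $f$ and opposite indices. By Theorem \ref{thm:upper}(a) their total variation distance tends to one. In an experiment that depends only on $f$, this distance is zero.
\end{proof}

\begin{Remark}
\begin{enumerate}[label=(\alph*)]
\item The point $(t_*,\lambda_*)$ and the number $\kappa_*$ in Section \ref{sec5-1} were arbitrary. For $K$ large in terms of them, the lower bounds therefore persist when $z_0$ and $J$ are confined to any fixed neighborhood of prescribed values.
\item We have not treated adaptation to an unknown $\beta$, zeros at the frequency $\lambda=0$, or sampled and noisy observations. Optimality is claimed for Brownian noise only, since the jumps of a L\'evy process may carry further information.
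\end{enumerate}
\end{Remark}

\end{document}
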